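# Convergence of the Curvature-Constrained Vector Field Planner: A Monotonicity Proof and a Corrected Non-Converging Set

Claude

*Autonomous unpublished manuscript*

***Abstract*—** Qiao *et al.* proposed a vector field and saturated control laws that guide a nonholonomic robot to a target configuration with bounded curvature. We give an elementary proof of their convergence theorem, in corrected form. The magnitude of the orientation error never increases, and this forces the distance to the singular point to become monotone. Both quantities therefore have limits, which can be read off from the kinematics without input-to-state stability or limit cycle theory. The argument also shows that the theorem is false as printed: its non-converging set is too small, and some permitted gains let the robot escape to infinity. For every permitted gain with unique closed-loop trajectories, we prove that convergence is almost global if and only if an explicit integral of the gain diverges. The gain in the original simulations meets this condition, and we find its non-converging set in closed form.

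## I. Introduction

Steering a mobile robot to a given position and heading is a basic task in motion planning. For cars and fixed-wing aircraft, the task is complicated by two constraints: they cannot move sideways, and their turning radius is bounded from below. Vector field (VF) methods prescribe a heading at each position and use feedback to align the robot with it.

Kapitanyuk *et al.* [2] analyze such a scheme for path following, and Pothen and Ratnoo [3] construct a VF with bounded curvature. Qiao *et al.* [1] design a curvature-constrained vector field (CVF) together with its controller, so that the robot's actual path also obeys the bound. Their main result [1, Theorem 5] asserts convergence to a limit set containing the target, from every initial configuration outside an explicit null set $\mathcal N$. Later works change the design. Xiao *et al.* [4] obtain finite-time convergence with a different VF and controller, Amiri *et al.* [5] slow the robot down when it is misaligned, and the method of [6] deforms the VF to match the initial heading. We know of no other proof for the closed loop of [1].

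The proof in [1] has three stages. Nagumo's theorem, planar limit cycle theory and a Lyapunov function describe the CVF. A second Lyapunov function handles the orientation error. A third, together with class $\mathcal K$ gains, gives input-to-state stability (ISS), and a cascade theorem concludes. The second stage has a gap. It deduces that the error vanishes from the fact that it decreases, although the feedback gain may tend to zero along the way.

In this paper, we replace these stages by one monotonicity argument. The contributions are as follows.

- We classify all trajectories on which the controller is defined, for every gain allowed in [1] (Theorem 1). The robot converges if and only if the magnitude of its orientation error is below $\pi/2$ at some time. The proof uses only limits of monotone functions and Gronwall's inequality.
- We prove the almost global statement under a necessary and sufficient condition on the gain at large distances (Theorem 2). Here trajectories are assumed unique, as is implicit in [1] and automatic for locally Lipschitz gains.
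- We show that both changes to [1, Theorem 5], the larger null set and the gain condition, are unavoidable. For the controller simulated in [1], Theorem 1 and a first integral give the non-converging set exactly (Proposition 1).

Sections II and III recall the problem and the CVF. Section IV presents the control laws and the theorems, Section V the examples, and Section VI the conclusions. The proofs are in the appendices and use no result of [1].

## II. Robot Model and Problem Statement

### A. Kinematics and Constraints

The configuration $g=(p,\theta)\in\mathbb R^2\times\mathbb S^1$ obeys

$$
\dot p=v(\cos\theta,\sin\theta),\qquad \dot\theta=\omega,\qquad |\omega|\le\bar\kappa v. \tag{1}
$$

We take the minimum turning radius $1/\bar\kappa$ as the unit of length, so that $\bar\kappa=1$.

### B. Planning Objective

Let $g_d=(p_d,\theta_d)$ be the target. The positive limit set $\mathcal L^+$ of a trajectory consists of the limits of $g(t_j)$ along sequences $t_j\to\infty$.

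**Definition 1 ([1]).** The robot *converges to the target positive limit set* if $g_d\in\mathcal L^+$ and $\operatorname{dist}(g(t),\mathcal L^+)\to0$.

## III. The Vector Field in Polar Form

Fix radii $1<r_1<r_2<r_3$. This includes all radii allowed in [1], where $r_1\ge3$. Let $(r,\varphi)$ be polar coordinates about the singular point $p_d-r_2(\sin\theta_d,-\cos\theta_d)$. The CVF is the normalization of the field with polar components

$$
(F_r,F_\varphi)=\begin{cases}(1,0),&0<r\le r_1,\\ (\lambda,1-\lambda),&r_1\le r\le r_2,\\ (\lambda-1,\lambda),&r_2\le r\le r_3,\\ (-1,0),&r\ge r_3,\end{cases}
$$

where $\lambda=2\tau^3-3\tau^2+1$ and $\tau=(r-r_{i-1})/(r_i-r_{i-1})$ on $[r_{i-1},r_i]$.

The orientation of the CVF is $\theta_r=\varphi+h(r)$, where $h\in[0,\pi]$ is the argument of $(F_r,F_\varphi)$. Thus

$$
h=0\ \text{on }(0,r_1],\qquad h(r_2)=\pi/2,\qquad h=\pi\ \text{on }[r_3,\infty).
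$$

On $[r_{i-1},r_i]$, differentiation gives

$$
h_r:=\frac{dh}{dr}=\frac{6\tau(1-\tau)}{(r_i-r_{i-1})\,(\lambda^2+(1-\lambda)^2)}. \tag{2}
$$

Hence $h_r$ is bounded and Lipschitz. It is positive on $(r_1,r_2)\cup(r_2,r_3)$ and zero elsewhere.

Let $\theta_e\in(-\pi,\pi]$ be the orientation error $\theta-\theta_r$. Then $\psi=h(r)+\theta_e$ is the heading relative to the radial direction. The target $g_d$ lies on the circle

$$
\mathcal C_d=\{r=r_2,\ \theta_e=0\}.
$$

From (1) we have $\dot r=v\cos\psi$ and $\dot\varphi=v\sin\psi/r$. Therefore $\dot\theta_r=vb$, where we define

$$
b=\frac{\sin\psi}{r}+h_r\cos\psi,\qquad A=\sqrt{r^{-2}+h_r^2},\qquad c=\frac{|b|}{A}\in[0,1]. \tag{3}
$$

The quantity $c$ is written $|\cos\Delta\theta|$ in [1].

## IV. Convergence under the Saturated Control Laws

Call a continuous gain function $k$ *admissible* if, as in [1, Theorem 3],

$$
0<k(r)\le1\quad(r>0),\qquad k(r)\ge A(r)\quad(r\ge1). \tag{4}
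$$

Let $0\le v_{\min}\le v_{\max}$ and $v_{\max},c_p,c_\theta,\bar k_\omega>0$. The control laws of [1] are

$$
\begin{aligned}
v&=v_{\min}+(v_{\max}-v_{\min})\tanh\Big(\frac{\|p-p_d\|}{c_p}+\frac{|\theta_e|}{c_\theta}\Big),\\
\omega&=\operatorname{sat}_v(vb-k_\omega\theta_e),\qquad
k_\omega=\min\Big\{\bar k_\omega,\ \frac{v\,(1-k(r)c)}{|\theta_e|}\Big\}.
\end{aligned} \tag{5}
$$

Here $\operatorname{sat}_v$ clips its argument to $[-v,v]$, so the curvature constraint always holds, and $k_\omega\theta_e=0$ when $\theta_e=0$. The closed loop is continuous on

$$
\mathcal D=\{r>0,\ |\theta_e|<\pi\},
$$

and it is locally Lipschitz there if $k$ is. The complement $\mathcal D^c$ has measure zero. The non-converging set claimed in [1] is

$$
\mathcal N=\mathcal D^c\cup\{r=1,\ |\theta_e|=\pi/2\}.
$$

We first describe saturated and unsaturated motion by a single equation. From now on, a prime denotes differentiation with respect to the arc length $s=\int v\,dt$.

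**Lemma 1 (Error Kinematics).** *Let $k$ be admissible. Every trajectory starting in $\mathcal D$ exists and stays in $\mathcal D$ for all $t\ge0$, with $\inf r>0$. Unless it rests at $g_d$ for all time, it has $v>0$ throughout, $\sigma\theta_e=|\theta_e|$ for a constant $\sigma\in\{\pm1\}$, and*

$$
r'=\cos\psi,\qquad |\theta_e|'=-\max\Big\{m,\ \frac{\sin|\theta_e|}{r}-1\Big\}\le0, \tag{6}
$$

*where*

$$
m=\min\{\bar k_\omega|\theta_e|/v,\ 1-kc\}\in[0,1]. \tag{7}
$$

*Proof:* See Appendix A. ∎

Wherever $r'=0$, we have $\psi'=\theta_e'$, and the sign of $\theta_e'$ is fixed by (6). The heading can therefore cross each tangential direction in one sense only, so $r$ is eventually monotone. This is the idea behind the following theorem.

**Theorem 1 (Classification of Trajectories).** *Let $k$ be admissible. Every trajectory of (1), (5) starting in $\mathcal D$ satisfies exactly one of the following.*

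*(a) The robot converges to the target positive limit set, and $|\theta_e|$ decreases to $0$. Moreover, $\mathcal L^+=\{g_d\}$ if the path has finite length, which requires $v_{\min}=0$, and $\mathcal L^+=\mathcal C_d$ otherwise.*

*(b) $|\theta_e|$ decreases to $\pi/2$, and $r$ is eventually monotone with a finite limit $z\notin(r_1,r_3)$ such that $k(z)=1$.*

*(c) $r\to\infty$, and $|\theta_e|>\pi/2$ at all times.*

*In particular, (a) holds if and only if $|\theta_e|<\pi/2$ at some time.*

*Proof:* See Appendix B. ∎

*Remark 1.* The angle $h$ comes from [1]. So do the two observations behind (6): saturation occurs only for $r<1$, and there it helps to reduce the error. Deducing convergence from eventual monotonicity is familiar from planar cooperative systems [7], although no theorem on such systems is used here.

It remains to decide how often (b) and (c) occur. Let $\mathcal W$ be the set of initial configurations leading to (b).

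**Theorem 2 (Almost Global Convergence).** *Let $k$ be admissible, and suppose that trajectories in $\mathcal D$ are unique in forward time. Then $\mathcal W$ has measure zero. If*

$$
\int_{r_3}^\infty\big(1-k(r)\big)\exp(r)\,dr=\infty, \tag{8}
$$

*the robot converges to the target positive limit set exactly when it starts outside the null set $\mathcal D^c\cup\mathcal W$. If (8) fails, it escapes to infinity from a nonempty open set of initial configurations.*

*Proof:* See Appendix C. ∎

*Remark 2.* Theorem 2 is the corrected form of [1, Theorem 5]. Condition (8) holds whenever $\limsup_{r\to\infty}k(r)<1$. Appendices A and B contain the whole convergence argument. Appendix C deals only with the exceptional trajectories overlooked in [1]. Its use of Liouville's formula is in the spirit of Rantzer [8].

*Remark 3.* The radius condition of [1, Theorem 4] is used there to ensure that an admissible $k$ exists. Our theorems apply whenever one does. By (2), the maximum of $h_r$ on $[r_{i-1},r_i]$ is $3/(r_i-r_{i-1})$, so it suffices that

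$$
\frac1{r_{i-1}}+\frac3{r_i-r_{i-1}}\le1,\qquad i=2,3.
$$

In [1] the numerator $3$ appears as $1$, which is not enough. The radii $(3,6,9)$ meet the conditions of that paper, yet $A(9/2)>1$.

## V. Examples

### A. The Simulated Controller

The simulations in [1, Section V-A] use $(r_1,r_2,r_3)=(4,8,12)$, $\bar k_\omega=v_{\max}=1$ and

$$
k(r)=r\quad(r<1),\qquad k(r)=1/r+h_r\quad(r\ge1). \tag{9}
$$

This gain is Lipschitz. It is admissible because $h_r\le3/4$, and $h_r=0$ for $r\le4$. For this controller, Theorem 2 is not needed.

**Proposition 1.** *With these parameters, the robot converges to the target positive limit set exactly when it starts outside $\mathcal D^c\cup\mathcal W$, and $\mathcal W$ is the null set*

$$
\big\{r\ge1,\ \ \pi/2\le|\theta_e|<\pi,\ \ \sin|\theta_e|=r(1-\ln r)\big\}. \tag{10}
$$

*Proof:* See Appendix D. ∎

For instance, the initial state $r=2$, $\theta_e=\pi-\arcsin(2-2\ln2)$ lies outside $\mathcal N$. Its trajectory nevertheless tends to the circle $r=1$, while the target lies on $r=8$. This contradicts Theorems 4 and 5 of [1] as printed.

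### B. A Gain That Permits Escape

Modify (9) for $r>12$ so that $k$ rises linearly to $k(13)=1$ and then stays constant. The new gain is admissible and Lipschitz, but it violates (8). By Theorem 2, an open set of initial configurations escapes to infinity. Enlarging $\mathcal N$ by a null set therefore cannot repair [1, Theorem 5] for all admissible gains.

### C. Zero Minimum Speed

Setting $v_{\min}=0$ does not force $\mathcal L^+=\{g_d\}$, contrary to the end of [1, Appendix G]. Suppose $\theta_e(0)=0$ and $r(0)\ne r_2$. Then $r'=\cos h(r)$, and this Lipschitz equation cannot reach its equilibrium $r_2$ at finite $s$. The path has infinite length, so $\mathcal L^+=\mathcal C_d$. Definition 1 is still satisfied.

## VI. Conclusions

We have derived the long-time behavior of the CVF planner from the monotonicity of the orientation error and the eventual monotonicity of the radius. For admissible gains with unique trajectories, convergence is almost global exactly under condition (8). The non-converging set must include the trajectories attracted to spurious circular orbits, and not only those orbits themselves.

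## Appendix A: Proof of Lemma 1

The speed vanishes only at $g_d$, and only if $v_{\min}=0$. In that case $\|\dot g\|\le\sqrt2\,v=O(\operatorname{dist}(g,g_d))$, so by Gronwall's inequality $g_d$ is neither reached nor left in finite time. On every other trajectory $v>0$, and (5) becomes

$$
\theta'=u:=\operatorname{sat}_1(b-\sigma m),\qquad \theta_e'=u-b. \tag{11}
$$

Here $\sigma$ is the sign of $\theta_e$. Either sign may be used at $\theta_e=0$, where $m=0$.

*1) Error equation.* If $r\ge1$, then $|b-\sigma m|\le Ac+1-kc\le1$ by (4). Thus $\sigma\theta_e'=-m$, while $\sin|\theta_e|/r-1\le0$.

If $r<1$, then $h=h_r=0$ and $\sigma b=\sin|\theta_e|/r\ge0$. Hence $\sigma b-m\ge-1$, and

$$
\sigma\theta_e'=\min\{\sigma b-m,1\}-\sigma b=-\max\{m,\sigma b-1\}.
$$

In both cases $\theta_e\theta_e'\le0$. So $\theta_e$ never changes sign, $\sigma$ can be taken constant, and (6) follows.

*2) Avoidance of the singular point.* Put $a=\sin\max\{|\theta_e(0)|,\pi/2\}>0$. We claim that $\ln r-(2/a)|\theta_e|$ is nondecreasing while $r\le a/2$. This is clear where $r'\ge0$. Where $r'=\cos\theta_e<0$, we have $\sin|\theta_e|\ge a$, so (6) gives

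$$
-|\theta_e|'\ge \frac ar-1\ge\frac a{2r}\ge-\frac a2(\ln r)'.
$$

Hence $r\ge\min\{r(0),a/2\}\exp(-2\pi/a)$ at all times. Since also $|\theta_e|\le|\theta_e(0)|<\pi$ and $v\le v_{\max}$, the trajectory stays in a compact subset of $\mathcal D$ on bounded time intervals. It therefore exists for all $t\ge0$. ∎

## Appendix B: Proof of Theorem 1

If the path has finite length, then $g(t)$ converges because $\|\dot g\|\le\sqrt2\,v$. The limit lies in $\mathcal D$ by Lemma 1, and $v$ vanishes there because $\int v\,dt<\infty$. So $v_{\min}=0$ and the limit is $g_d$, which is case (a). Assume from now on that $s\to\infty$.

*1) Existence of limits.* By (6), $|\theta_e|$ decreases to some $E\in[0,\pi)$. The function $\chi=\sigma\psi=\sigma h(r)+|\theta_e|$ is bounded, and $r'=\cos\chi$. With $H=\max h_r$, every zero $\alpha$ of the cosine satisfies

$$
\chi'=\sigma h_r\cos\chi+|\theta_e|'\le H|\chi-\alpha|.
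$$

By Gronwall's inequality, once $\chi\le\alpha$, this remains true. Thus $\chi$ eventually stays between two consecutive zeros of the cosine. So $r$ is eventually monotone, with a limit $z\in(0,\infty]$.

*2) Identification of limits.* If $z=\infty$, then $r'=-\cos\theta_e$ for large $s$. If $|\theta_e|\le\pi/2$ held at any time, $r$ would eventually be nonincreasing, which is impossible. This is case (c).

If $z<\infty$, then $r'$ converges, and its limit must be zero:

$$
\cos\big(h(z)+\sigma E\big)=0. \tag{12}
$$

Suppose $E=0$. Then $h(z)=\pi/2$, so $z=r_2$ and $\operatorname{dist}(g,\mathcal C_d)\to0$. Since $\varphi'=\sin\psi/r\to1/r_2$, every polar angle recurs at arbitrarily late times. Hence $\mathcal L^+=\mathcal C_d\ni g_d$, which is case (a).

Suppose $E>0$. By (3) and (12),

$$
kc\to\frac{k(z)}{\sqrt{1+z^2h_r(z)^2}}.
$$

This limit equals $1$. Otherwise $m\ge\min\{\bar k_\omega E/v_{\max},1-kc\}$ would eventually be bounded away from zero, and (6) would make $|\theta_e|$ negative. So $k(z)=1$ and $h_r(z)=0$, and the latter gives $h(z)\in\{0,\pi/2,\pi\}$. As $0<E<\pi$, equation (12) excludes $h(z)=\pi/2$ and forces $E=\pi/2$. This is case (b). ∎

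## Appendix C: Proof of Theorem 2

By Theorem 1, it suffices to determine when (c) occurs and to show that $\mathcal W$ is null.

*1) Escape.* Where $r>r_3$ and $|\theta_e|>\pi/2$, we have $r'=-\cos\theta_e>0$. There $q=1-\sin|\theta_e|>0$ satisfies

$$
\frac{dq}{dr}=-m,\qquad m=\min\{\bar k_\omega|\theta_e|/v,\ q+(1-k)(1-q)\}.
$$

Suppose (c) occurs, and put $a=\min\{1,\pi\bar k_\omega/(2v_{\max})\}$. Since $m\ge\min\{a,q\}$, we have $q\to0$. Once $q\le a/2$, both entries of the minimum are at least $q+\frac a2(1-k)$. Therefore

$$
\frac{d}{dr}\big(q\exp(r)\big)\le-\frac a2(1-k)\exp(r).
$$

As $q$ stays positive, the integral in (8) is finite.

Conversely, let that integral equal $J<\infty$. Start in the nonempty open set where $r>r_3$, $\pi/2<|\theta_e|<\pi$ and $q\exp(r)>J$. Since $m\le q+1-k$, the quantity $q\exp(r)$ loses at most $J$ and stays above a positive constant. Hence $|\theta_e|$ never reaches $\pi/2$, and it cannot tend to $\pi/2$ with $r$ bounded. Only (c) remains.

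*2) Two finite integrals.* Along a trajectory of type (b), we claim that

$$
\int_0^\infty|r'|\,ds<\infty,\qquad \int_0^\infty h_r\,ds<\infty. \tag{13}
$$

The first bound holds because $r$ is bounded and eventually monotone. The second is trivial unless $r$ approaches $z\in\{r_1,r_3\}$ from within $(r_1,r_3)$.

In that case put $x=|r-z|$ and take $s$ large. Then $x'\le0$, and $h_r/x$ has a positive finite limit by (2). Since $kc\to1$, equations (3) and (7) give

$$
m=1-kc\ge1-(1+r^2h_r^2)^{-1/2}-rh_r|x'|.
$$

Also $r''=(\sigma m-h_rr')\sin\psi$, where $\sigma\sin\psi$ tends to $1$ if $z=r_1$ and to $-1$ if $z=r_3$. Hence, for some constants $\alpha,\beta>0$,

$$
x''\ge m/2-h_r|x'|\ge\alpha x^2+\beta xx'.
$$

The function $y=-x'+\beta x^2/2$ thus satisfies $y\ge-x'\ge0$ and $y'\le-\alpha x^2$. So $y^2-\frac23\alpha x^3$ is nonincreasing. It tends to zero and is therefore nonnegative. It follows that $-x'\ge\gamma x^{3/2}$ eventually, for some $\gamma>0$. Then $(\sqrt x)'\le-\gamma x/2$, so $\int x\,ds<\infty$, which proves (13).

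*3) Measure of $\mathcal W$.* Trajectories of type (b) lie in the open set $\mathcal M=\mathcal D\cap\{\theta_e\ne0\}$, which has full measure. There they follow the field $(\cos\theta,\sin\theta,u)$. Denote its solutions by $\Phi_s(g)$, and let $\Lambda(g)$ be the infimum, over neighborhoods of $g$, of the Lipschitz constant of $u$ in $\theta$. This function is locally bounded and upper semicontinuous on $\mathcal M$.

Near the late points of a trajectory of type (b), we have $m=1-k|b|/A$, where $k/A\le r$ does not depend on $\theta$. By (11),

$$
\Lambda\le(1+r)|\partial_\theta b|\le(1+r)\big(|r'|/r+h_r\big).
$$

By (13), $\mathcal W$ is thus the union, over integers $K$, of the sets

$$
\mathcal W_K=\Big\{g\in\mathcal W:\int_0^\infty\Lambda(\Phi_s(g))\,ds<K\Big\}.
$$

Since $u$ is not smooth, convolve it with a smooth probability kernel of radius $1/n$ to obtain $u_n$. Let $\Phi^n$ be the flow of the smooth bounded field $(\cos\theta,\sin\theta,u_n)$, whose divergence is $\partial_\theta u_n$. Liouville's formula reads

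$$
\det D\Phi^n_\ell(g)=\exp\int_0^\ell\partial_\theta u_n(\Phi^n_s(g))\,ds.
$$

Fix $g\in\mathcal W_K$ and $\ell\in\mathbb N$. Since $u_n\to u$ locally uniformly on $\mathcal M$, the Arzelà–Ascoli theorem and uniqueness give $\Phi^n_s(g)\to\Phi_s(g)$ uniformly on $[0,\ell]$. For large $n$ the integrands above are uniformly bounded, and their absolute values have upper limit at most $\Lambda(\Phi_s(g))$. By Fatou's lemma, the determinant exceeds $\exp(-K)$ for all large $n$.

Now let $U$ be any open neighborhood of the null set $\{r>0,\ |\theta_e|=\pi/2\}$. By a change of variables, the open set

$$
G_{\ell,n}=\{g:\ \Phi^n_\ell(g)\in U,\ \det D\Phi^n_\ell(g)>\exp(-K)\}
$$

has volume at most $\exp(K)\operatorname{vol}U$. Every trajectory of type (b) eventually stays in $U$, so

$$
\mathcal W_K\subset\liminf_{\ell\to\infty}\,\liminf_{n\to\infty}G_{\ell,n}.
$$

By Fatou's lemma, the right side also has volume at most $\exp(K)\operatorname{vol}U$. Since $\operatorname{vol}U$ can be arbitrarily small, each $\mathcal W_K$ is null, and so is $\mathcal W$. ∎

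## Appendix D: Proof of Proposition 1

Case (c) would give $|\theta_e|'\le-11/12$ for all large $s$, which is impossible. In case (b), the gain (9) forces $z=1$.

In the region $\mathcal R=\{1\le r\le4,\ \pi/2\le|\theta_e|<\pi\}$, equation (6) reads

$$
r'=\cos\theta_e,\qquad |\theta_e|'=\frac{\sin|\theta_e|}{r}-1.
$$

Differentiation shows that $I=\sin|\theta_e|/r+\ln r$ is conserved there. The set (10) is the level set $I=1$ in $\mathcal R$. On it we have $r<\exp(1)<4$, and $r=1$ if and only if $|\theta_e|=\pi/2$. A trajectory in (10) could therefore leave $\mathcal R$ only through $\{r=1,\ |\theta_e|=\pi/2\}$, which is invariant. So it stays in (10) and is of type (b) by Theorem 1.

Conversely, take a trajectory of type (b), and consider the maximal final interval on which $r<4$. On this interval $r'=\cos\theta_e\le0$ and $r\to1$, so the trajectory lies in $\mathcal R$ and $I$ equals its limit $1$. Hence $r<\exp(1)$ throughout the interval. By continuity the interval contains $s=0$, and the initial configuration belongs to (10). ∎
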